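# The Limit of Bayesian Air Aggregation for Strongly Heterogeneous Quadratic Losses via Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air (OTA) federated learning (FL), $N$ users transmit simultaneously over a noisy multiple access channel (MAC). The BAAF and COBAAF algorithms of Gafni, Cohen and Eldar counter the noise by giving the server a prior on the weights. We determine how much a prior can be worth when the losses are isotropic quadratics and the channel has no fading. The local optima share a component with i.i.d. entries from an arbitrary prior of finite variance, and differ by Gaussian deviations of variance $\nu^2$, where $\ln N\ll\nu^2\ll N$. As $N\to\infty$ at a fixed effective signal-to-noise ratio, the least error of any $R$-round protocol under a total energy constraint converges to the value of a scalar $R$-stage estimation problem. For growing $R$, this is an optimal stopping problem. The lower bound holds for all encoders, bandwidths and model dimensions, with perfect feedback. A linear precoder whose gains follow the server's posterior attains it. In this regime, a precoder fixed in advance is optimal only for Gaussian priors. If a fraction $\rho$ of the weights is smoothly distributed and the rest are zero, then at high accuracy the best server for a fixed precoder multiplies the channel error by $\rho$, while the best protocol multiplies it by $\rho^2$.

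## I. Introduction

FL trains a common model on data that stay on the users' devices. In a wireless network, two difficulties arise together: the uplink is noisy and limited in energy, and the users' data differ. OTA FL lets the channel add the users' updates, so that the bandwidth does not grow with their number. The channel noise then enters the model directly.

The COTAF algorithm [2] controls this noise with a scalar precoder. Gafni, Cohen and Eldar [1] add a Bayesian server. Their BAAF algorithm fits a Gaussian prior to the weights and applies the resulting minimum mean-squared error (MMSE) estimator in each round. COBAAF also uses control variates. Up to logarithms, the channel term in their bound for BAAF is of order $dM^2\sigma_\theta/(\mu RN^2P)$. Here $d$ is the dimension, $M^2$ bounds the squared gradients, $\mu$ is the strong convexity parameter and $P$ is the power. The prior enters through $\sigma_\theta$, which is smaller than the noise variance. Other server-side priors appear in [3], [4]. These works leave open how far a prior can reduce the error when the transmitters may be redesigned as well.

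Known lower bounds do not settle this question. Gastpar [5] proved uncoded transmission optimal for a Gaussian source with one channel use per sample. Lee, Barnes and Özgür [6] found minimax rates for OTA estimation without feedback, within a logarithmic factor. The bounds for OTA optimization in [7], [8] concern worst-case rates and lose constant or logarithmic factors. Braverman *et al.* [9] treat interactive protocols and sparse means, within logarithmic factors. The value of a prior often lies in a leading constant or an exponent, so it requires a converse with no constant loss.

Our first contribution is such a converse, for quadratic losses and strongly heterogeneous users (Theorem 2). It shows that, for a typical coordinate, an arbitrary $R$-round protocol is asymptotically no more useful than $R$ Gaussian measurements of that coordinate with adaptively chosen precisions. Our second contribution is a linear algorithm that attains the bound (Theorem 1). To our knowledge, the exact limiting error of interactive OTA learning was not previously known for general priors.

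The scalar problem to which we reduce is classical. Its continuous-time form is studied by Ekström, Karatzas and Vaicenavicius [10], and two-stage versions are studied in adaptive sensing [11]. Our proof borrows the splitting of channel noise among users from [8] and the direct-sum argument from [12]. From [9] it borrows the product structure of protocols and the use of transport inequalities for truncated Gaussians. The inequality of [9] bounds the distance between two hypotheses up to a constant. The new step here identifies the whole family of likelihoods, with the sharp constant and the same number of rounds.

Section II gives the model. Section III presents the algorithm, and Section IV the lower bound and its consequences. Section V evaluates an example and Section VI concludes. Proofs are in the appendices.

Boldface letters denote vectors, and a superscript $j$ denotes a coordinate. We write $\bar\Phi$ for the standard Gaussian upper tail and $\mathrm{KL}$ for relative entropy. Information is measured in nats.

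## II. System Model and Problem Formulation

### A. Learning Problem and Statistical Model

User $i\in\{1,\dots,N\}$ has the loss

$$f_i(\boldsymbol\theta)=\frac\mu2\|\boldsymbol\theta-\mathbf s_i\|^2,\qquad \mathbf s_i=\mathbf a+\nu\mathbf z_i\in\mathbb R^d. \tag{1}$$

The entries of $\mathbf a$ are i.i.d. with law $\pi$. The vectors $\mathbf z_i\sim\mathcal N(0,\mathbf I_d)$ are independent of each other and of $\mathbf a$. All parties know the model parameters.

The global loss $F=\frac1N\sum_if_i$ is minimized by $\boldsymbol\theta^*=\frac1N\sum_i\mathbf s_i$. The expected gradient dissimilarity at $\boldsymbol\theta^*$ is $(1-1/N)G^2$, where $G^2\triangleq\mu^2d\nu^2$. We measure an output $\hat{\boldsymbol\theta}$ by

$$\mathcal E\triangleq\frac1d\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|^2=\frac{2}{\mu d}\,\mathbb E\big[F(\hat{\boldsymbol\theta})-F(\boldsymbol\theta^*)\big].$$

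With $\mathcal E_0\triangleq\frac1d\mathbb E\|\hat{\boldsymbol\theta}-\mathbf a\|^2$, the triangle inequality gives

$$\big|\sqrt{\mathcal E}-\sqrt{\mathcal E_0}\big|\le\nu/\sqrt N. \tag{2}$$

### B. Communication Channel Model

Round $r=1,\dots,R$ consists of $n_r$ channel uses, where $n_r$ is arbitrary. The server receives

$$\mathbf y^r=\sum_{i=1}^N\mathbf x_i^r+\mathbf w^r,\qquad \mathbf w^r\sim\mathcal N(0,\sigma_w^2\mathbf I_{n_r}),$$

with independent noise in each round. The input $\mathbf x_i^r$ is any measurable function of $\mathbf s_i$, the earlier outputs $\mathbf y^1,\dots,\mathbf y^{r-1}$, private randomness and common randomness $U_0$. The server computes $\hat{\boldsymbol\theta}$ from the outputs and $U_0$. This covers local SGD, control variates, compression and coding. We require

$$\frac1{NR}\sum_{i,r}\mathbb E\|\mathbf x_i^r\|^2\le P, \tag{3}$$

which follows from the per-round constraint $\mathbb E\|\mathbf x_i^r\|^2\le P$ of [1]. The effective signal-to-noise ratio is

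$$\lambda\triangleq\frac{N^2RP}{d\nu^2\sigma_w^2}.$$

An error $\mathcal E=1/\lambda$ corresponds to the excess loss $dG^2\sigma_w^2/(2\mu RN^2P)$, which has the form of the channel term in [1].

We let $N\to\infty$ under the following assumptions.

*AS1:* The prior $\pi$ is fixed, with variance $\sigma_\pi^2\in(0,\infty)$.

*AS2:* $\nu^2/\ln N\to\infty$ and $\nu^2/N\to0$.

*AS3:* $\lambda\in(0,\infty)$ is fixed, and $R$ is either fixed or tends to infinity. In the latter case a subscript $R$ means $\infty$.

The dimension $d$ may depend on $N$ in any way. Under AS2, one user knows little about a coordinate of $\mathbf a$, while all users together know it accurately. The remaining error is caused by the channel. This is a low-energy regime, since $NRP/(d\sigma_w^2)=\lambda\nu^2/N\to0$.

### C. Fixed-Gain Aggregation

Call a protocol *fixed-gain* if each transmitted $d$-vector has the form $c\,\mathbf s_i+\mathbf b$. Here $c$ is a scalar chosen before training, $\mathbf b$ depends on earlier outputs, and both are common to all users. Call it *affine* if, in addition, $\mathbf b$ and $\hat{\boldsymbol\theta}$ are affine in the outputs.

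On (1), COTAF, BAAF and COBAAF are affine fixed-gain protocols when run with exact gradients, zero initial control variates, and precoders and prior moments set offline. For COBAAF, (3) counts both of its transmissions.

Let $\mathrm{mmse}(t)$ be the MMSE of $a\sim\pi$ given $\sqrt t\,a+Z$, with $Z\sim\mathcal N(0,1)$.

**Proposition 1.** *Under AS1–AS3, fixed-gain protocols satisfy $\liminf\mathcal E\ge\mathrm{mmse}(\lambda)$. Affine ones satisfy $\liminf\mathcal E\ge1/(\sigma_\pi^{-2}+\lambda)$.*

The proof is given in Appendix B. Thus $\mathrm{mmse}(\lambda)$ limits what can be gained by changing only the server of BAAF.

## III. The Sequential Air Aggregation Federated-learning (SAAF) Algorithm

### A. A Scalar Sequential Problem

An *$n$-stage design* estimates $a\sim\pi$ as follows. At stage $k$ it chooses a bounded precision $T_k\ge0$, using its earlier observations and an independent random seed. It then observes

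$$\xi_k=T_ka+\sqrt{T_k}\,Z_k,$$

where the $Z_k$ are independent standard Gaussians. After stage $n$ it outputs $\hat a$. Its cost is $\mathbb E\sum_kT_k$. Define

$$W_n(\lambda)\triangleq\inf\Big\{\mathbb E(a-\hat a)^2:\ \mathbb E\sum_{k=1}^nT_k\le\lambda\Big\},\qquad W_\infty\triangleq\lim_{n\to\infty}W_n .$$

Designs can be mixed using the seed. Hence each $W_n$, $n\le\infty$, is convex and nonincreasing, and is continuous on $(0,\infty)$. In particular, $W_1$ is the lower convex envelope of $\mathrm{mmse}$.

The value $W_\infty(\lambda)$ is the least risk attainable by observing a Brownian motion with drift $a$ until a randomized stopping time of mean at most $\lambda$. Indeed, every design defines such a stopping time. Conversely, a stopping time can be truncated and rounded up to a grid, with arbitrarily small increases in risk and cost. The Lagrangian form of this problem is the one studied in [10].

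### B. Algorithm Design

SAAF runs an independent copy of one design on each coordinate. A user needs only the gradient $\nabla f_i(\mathbf 0)=-\mu\mathbf s_i$.

**Algorithm 1 (SAAF).** For each stage $k$ and each coordinate $j$:

1. The server computes $T_k^j$ from the earlier observations of coordinate $j$ and broadcasts it.
2. User $i$ transmits $(\sigma_w/N)\sqrt{T_k^j}\,s_i^j$.
3. The server multiplies the received symbol by $\sqrt{T_k^j}/\sigma_w$ to obtain $\xi_k^j$.

Finally, the server applies the design's estimator to each coordinate.

For fixed $R$, each stage takes one round. For growing $R$, stage $k$ is spread over $R_k$ rounds, each with precision $T_k^j/R_k$, and the resulting observations are added.

### C. Theoretical Analysis

**Theorem 1.** *Suppose AS1–AS3 hold, and let $\epsilon>0$. There is a design for which SAAF satisfies (3) for all large $N$ and*

$$\limsup\mathcal E\le W_R(\lambda)+\epsilon .$$

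*It takes $d$ channel uses per round. If $R\to\infty$, it also satisfies $\mathbb E\|\mathbf x_i^r\|^2\le P$ for every $i$ and $r$.*

The proof is given in Appendix C. SAAF differs from BAAF in where the prior is used: the posterior also decides which coordinates receive energy.

## IV. The Limit of Bayesian Air Aggregation

### A. A Lower Bound for All Protocols

**Theorem 2.** *Under AS1–AS3, every sequence of protocols satisfying (3) has*

$$\liminf\mathcal E\ge W_R(\lambda).$$

*Consequently, the optimal error converges to $W_R(\lambda)$.*

The proof is given in Appendix D. We first give the server a separate noisy copy of each user's signal. Given $\mathbf a$, the users then remain independent under the posterior, even with feedback. Changing one coordinate of $\mathbf a$ tilts each user's posterior only slightly. As a result, the predicted channel output is almost affine in that coordinate, whatever the encoders do. The accumulated squared slope acts as a precision, and its mean is asymptotically at most $\lambda$. Within a round it is a sum of small independent terms, so it is essentially determined when the round begins.

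### B. The Value of a Prior

We next evaluate the limit.

**Theorem 3.** *Let $\pi$ satisfy AS1.*

*(a) If $\pi$ is Gaussian, then $W_n(\lambda)=1/(\sigma_\pi^{-2}+\lambda)$ for all $n\le\infty$. Otherwise, $W_2(\lambda)<W_1(\lambda)\le\mathrm{mmse}(\lambda)$ for every $\lambda>0$.*

*(b) Let $\pi=(1-\rho)\pi_0+\rho\pi_1$ with $0<\rho\le1$. Suppose $\pi_0$ has finite support and $\pi_1$ has an absolutely continuous density with finite Fisher information. As $\lambda\to\infty$,*

$$\lambda\,\mathrm{mmse}(\lambda)\to\rho,\qquad\lambda W_1(\lambda)\to\rho,\qquad\lambda W_n(\lambda)\to\rho^2\quad(2\le n\le\infty).$$

*(c) Let $\pi$ be uniform on $\{-1,1\}$, and let $y>0$ solve $y\tanh y=\lambda$. Then*

$$W_\infty(\lambda)=\frac1{\cosh^2y},\qquad 2\bar\Phi(\sqrt\lambda)\le W_1(\lambda)\le\mathrm{mmse}(\lambda)\le4\bar\Phi(\sqrt\lambda).$$

The proof is given in Appendix E. Most of these scalar facts have precedents. The first limit in (b) is the MMSE dimension of Wu and Verdú [13]. Wei and Hero [11] obtain the further factor $\rho$ for Bernoulli–Gaussian signals, with the error counted on the support. The Gaussian and two-point stopping problems are solved in [10]. Theorem 2 is what makes these values limits for all OTA protocols.

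By (a), a fixed precoder with a Gaussian MMSE server is the right architecture for a Gaussian prior. For every other prior, one use of feedback strictly outperforms every protocol without feedback and every fixed-gain protocol.

By (b), taking first $N\to\infty$ and then $\lambda\to\infty$, the optimal excess loss with at least two rounds is

$$(\rho^2+o(1))\,\frac{dG^2\sigma_w^2}{2\mu RN^2P}.$$

The corresponding coefficient is at least $\rho$ for any fixed-gain protocol. It is at least $1$ for BAAF and COBAAF as specified in Section II-C. For a smooth prior ($\rho=1$), no protocol improves this coefficient.

By (c), binary weights give the optimal error $(4+o(1))e^{-2\lambda}$ when $R\to\infty$. Fixed-gain protocols attain at most a quarter of this exponent.

## V. Numerical Analysis

The table shows the value of $\lambda$ needed to reach a given limiting error with binary weights and $R\to\infty$. The entries are computed from Proposition 1 and Theorem 3(c), rather than simulated. At fixed power, they are proportional to the number of rounds.

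| Target error | BAAF, COBAAF | Fixed gain, best server | Optimal protocol |
|---|---|---|---|
| $10^{-2}$ | at least 99 | between 6.6 and 7.9 | 2.98 |
| $10^{-4}$ | at least 9999 | between 15.1 and 16.5 | 5.30 |

## VI. Conclusions

For isotropic quadratic losses with Gaussian heterogeneity and $\ln N\ll\nu^2\ll N$, the best use of an i.i.d. prior in OTA FL is given exactly by a scalar sequential estimation problem. Nonlinear coding and extra bandwidth give no asymptotic gain over a linear precoder driven by the posterior.

The lower bound applies to any algorithm run on these losses. We have not proved a matching upper bound for other losses or for fading channels. We also do not know whether the condition $\nu^2\gg\ln N$ can be weakened to $\nu\to\infty$.

## Appendix A: Technical Lemmas

The first two lemmas are standard.

**Lemma 1** (Filtering [14]). *On a bounded time interval, let $\mathbf Y_t=\int_0^t\mathbf h_u\,du+\mathbf B_t$. Here $\mathbf B$ is a vector Brownian motion for a filtration in which $\mathbf h$ is progressively measurable, and $\mathbb E\int\|\mathbf h_t\|^2dt<\infty$. Let $U$ and a bounded variable $g$ be measurable at time zero. Let $\mathcal F_t$ be generated by $U$ and $(\mathbf Y_u)_{u\le t}$. Then $\bar{\mathbf B}_t=\mathbf Y_t-\int_0^t\mathbb E[\mathbf h_u|\mathcal F_u]du$ is an $\mathcal F_t$-Brownian motion, and*

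$$d\,\mathbb E[g|\mathcal F_t]=\mathrm{Cov}(g,\mathbf h_t|\mathcal F_t)^{\top}d\bar{\mathbf B}_t .$$

**Lemma 2** (Transport inequality [15]). *Let $\gamma$ be a Gaussian law of variance $\nu^2$ conditioned on an interval. For every probability law $q$ and Lipschitz function $g$ on that interval,*

$$(\mathbb E_qg-\mathbb E_\gamma g)^2\le2\nu^2\,\mathrm{Lip}(g)^2\,\mathrm{KL}(q\|\gamma).$$

**Lemma 3** (Reduction to a design). *Let $M$ be a continuous martingale under $\mathbb Q$, with $M_0=0$. Let $0=\tau_0\le\dots\le\tau_n=\tau$ be bounded stopping times. Suppose $T_k$ is bounded and $\mathcal F_{\tau_{k-1}}$-measurable, and $T_k\ge\langle M\rangle_{\tau_k}-\langle M\rangle_{\tau_{k-1}}$. Fix $b_0\in\mathbb R$, and define on $\mathcal F_\tau$*

$$d\mathbb Q_b=\exp\big((b-b_0)M_\tau-\tfrac12(b-b_0)^2\langle M\rangle_\tau\big)\,d\mathbb Q .$$

*Then every $\mathcal F_\tau$-measurable $\hat a$ satisfies*

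$$\int\mathbb E_{\mathbb Q_b}(\hat a-b)^2\,\pi(db)\ge W_n\Big(\int\mathbb E_{\mathbb Q_b}\sum_kT_k\;\pi(db)\Big).$$

*Proof.* The quadratic variation up to $\tau$ is bounded, so the stochastic exponentials below are martingales. Adjoin independent standard Gaussians $Z_k$, and put

$$\zeta_k=M_{\tau_k}-M_{\tau_{k-1}}+\big(T_k-\langle M\rangle_{\tau_k}+\langle M\rangle_{\tau_{k-1}}\big)^{1/2}Z_k,\qquad\xi_k=\zeta_k+b_0T_k .$$

Let $\mathcal H_k$ be generated by $\mathcal F_{\tau_k}$ and $Z_1,\dots,Z_k$. Integrating out $Z_k$ and applying optional sampling gives $\mathbb E_{\mathbb Q}[e^{c\zeta_k-c^2T_k/2}|\mathcal H_{k-1}]=1$ for all real $c$. Hence $\xi_k\sim\mathcal N(b_0T_k,T_k)$ given $\mathcal H_{k-1}$.

Define

$$d\tilde{\mathbb Q}_b=\prod_k\exp\big((b-b_0)\zeta_k-\tfrac12(b-b_0)^2T_k\big)\,d\mathbb Q .$$

Integrating out the $Z_k$ shows that $\tilde{\mathbb Q}_b=\mathbb Q_b$ on $\mathcal F_\tau$. The $k$th factor is the density of $\mathcal N(bT_k,T_k)$ with respect to $\mathcal N(b_0T_k,T_k)$, evaluated at $\xi_k$.

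Factor the law of $(T_1,\xi_1,\dots,T_n,\xi_n)$ into successive conditional laws. Passing from $\mathbb Q$ to $\tilde{\mathbb Q}_b$ changes that of $\xi_k$ to $\mathcal N(bT_k,T_k)$ and leaves that of $T_k$ unchanged. The sequence is therefore generated by an $n$-stage design. It is sufficient for $b$, because the density depends only on it. So $\hat a$ cannot do better than the Bayes estimator of this design. ∎

## Appendix B: Proof of Proposition 1

Index the transmissions by $k$. After subtracting the known vectors $N\mathbf b_k$, the server's observations are $Nc_k\boldsymbol\theta^*+\mathbf w_k$. The centered vector $\mathbf s_i-\boldsymbol\theta^*$ is independent of $\boldsymbol\theta^*$ and the noise, and hence of $(\boldsymbol\theta^*,\mathbf b_k)$. Each user therefore spends energy at least $c_k^2d\nu^2(1-1/N)$ on transmission $k$.

By (3), the total precision is

$$N^2\sum_kc_k^2/\sigma_w^2\le\lambda'\triangleq\lambda N/(N-1).$$

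Since $\boldsymbol\theta^*$ equals $\mathbf a$ plus independent Gaussian noise, $\mathcal E_0\ge\mathrm{mmse}(\lambda')$. For affine protocols, the linear MMSE formula gives $\mathcal E_0\ge1/(\sigma_\pi^{-2}+\lambda')$. Continuity and (2) finish the proof. ∎

## Appendix C: Proof of Theorem 1

By continuity of $W_R$, there is a design with cost $\lambda_0<\lambda$ and risk below $W_R(\lambda)+\epsilon$. It has $n=R$ stages if $R$ is fixed, and some finite number $n$ otherwise. By clipping, we may take its estimator to be bounded. Let $T_k\le L$ and $c_k=\mathbb ET_k$.

On coordinate $j$, SAAF runs this design with $\theta^{*j}$ in place of $a^j$. Given these two values, the relative entropy between the two laws of the observations is at most $nL(\theta^{*j}-a^j)^2/2$. This has mean $nL\nu^2/(2N)\to0$. By Pinsker's inequality, the joint law of $a^j$, the seed and the observations converges in total variation to its law under the design.

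It follows that $\mathbb ET_k^j\to c_k$. The squared error is at most $2(a^j)^2$ plus a constant, so $\mathcal E_0$ converges to the design's risk. By (2), so does $\mathcal E$.

The variable $s_i^j-\theta^{*j}$ is centered and independent of $(\theta^{*j},T_k^j)$. Each user's energy in stage $k$ is therefore at most

$$\frac{d\sigma_w^2}{N^2}\Big(\nu^2\,\mathbb ET_k^j+L\,\mathbb E(\theta^{*j})^2\Big)=\frac{RP}{\lambda}\big(c_k+o(1)\big).$$

Summing over $k$ proves (3).

If $R\to\infty$, put $\gamma=(\lambda-\lambda_0)/n$ and $R_k=\lfloor R(c_k+\gamma)/\lambda\rfloor$. Then $\sum_kR_k\le R$. The energy per round in stage $k$ is at most $P\big(c_k/(c_k+\gamma)+o(1)\big)$, which is below $P$ for large $N$. ∎

## Appendix D: Proof of Theorem 2

Fix $A\ge1$ with $\pi([-A,A])>0$. Fix also $\ell\ge1$ and $\epsilon\in(0,1)$. Put $L=\ell A^2$ and $\lambda'=\lambda N/(N-1)$.

**Step 1: Splitting the noise and selecting a coordinate.** Let $t_r=n_1+\dots+n_r$. For $t\in(k-1,k]$, let $h_{i,t}$ be $\sqrt N/\sigma_w$ times the symbol of user $i$ in channel use $k$. With independent Brownian motions $B_i$, set

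$$Y_{i,t}=\int_0^th_{i,u}\,du+B_{i,t},\qquad0\le t\le t_R .$$

We realize the $k$th channel output as $(\sigma_w/\sqrt N)\sum_i(Y_{i,k}-Y_{i,k-1})$, which has the correct law. Thus $\hat{\boldsymbol\theta}$ is a function of $(\mathbf Y,U_0)$.

Mutual information is at most the average relative entropy from any fixed output law. Taking Wiener measure as that law and using (3),

$$I(\mathbf z_1,\dots,\mathbf z_N;\mathbf Y\mid\mathbf a,U_0)\le\frac12\mathbb E\int_0^{t_R}\|\mathbf h_t\|^2dt\le\frac{\lambda d\nu^2}2 .$$

The $d$ vectors $(z_1^j,\dots,z_N^j)$ are independent. Their individual conditional mutual informations with $\mathbf Y$ therefore sum to at most this bound.

Choose an independent uniform coordinate $J$. Write $a=a^J$, $s_i=s_i^J$, $s=(s_1,\dots,s_N)$ and $U=(J,(a^j)_{j\ne J},U_0)$. Let $\omega_i$ consist of user $i$'s private randomness and $(z_i^j)_{j\neq J}$. Then

$$I(s;\mathbf Y\mid a,U)\le\lambda\nu^2/2,\qquad\mathcal E_0=\mathbb E(\hat\theta^J-a)^2. \tag{4}$$

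The signal $h_{i,t}$ is a function of $(s_i,\omega_i)$, $U$ and the path of $\mathbf Y$ in earlier rounds.

**Step 2: Truncation.** Put

$$K=A+2\nu\sqrt{\ln N},\qquad\delta=2AK/\nu^2,\qquad\eta=e^{2\delta}-1 .$$

By AS2, $\eta\to0$. Given $a=b\in[-A,A]$, the event $\mathcal B=\{\max_i|s_i|\le K\}$ has probability at least $1-1/N$.

Let $\mathbb P_b$, with expectation $\mathbb E_b$, be the law of the system given $a=b$ and $\mathcal B$. Under it, the $s_i$ are i.i.d. $\mathcal N(b,\nu^2)$ conditioned on $[-K,K]$, and are independent of $U$ and the $\omega_i$. These laws have bounded densities with respect to each other, so the expected energy is finite under each of them.

Define $\lambda_b=2I_{\mathbb P_b}(s;\mathbf Y|U)/\nu^2$. The indicator of $\mathcal B$ is a function of $s$, so conditioning on it cannot increase the information in (4). Hence

$$\int_{[-A,A]}\lambda_b\,\pi(db)\le\lambda',\qquad\int_{[-A,A]}\mathbb E_b(\hat\theta^J-b)^2\,\pi(db)\le\frac{N}{N-1}\mathcal E_0 . \tag{5}$$

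**Step 3: The predicted signal is almost affine in $b$.** Let $\mathcal F_t$ be the usual augmentation of the filtration generated by $U$ and $\mathbf Y$. The likelihood of the path up to time $t$, with respect to Wiener measure, is

$$\prod_i\exp\Big(\int_0^th_{i,u}\,dY_{i,u}-\frac12\int_0^th_{i,u}^2\,du\Big).$$

For fixed $(U,\mathbf Y)$, factor $i$ depends only on $(s_i,\omega_i)$. These pairs are therefore independent given $\mathcal F_t$, under every $\mathbb P_b$. Put $\psi(x)=x/\nu^2$. Passing from $\mathbb P_b$ to $\mathbb P_c$ reweights the posterior of pair $i$ by $e^{(c-b)\psi(s_i)}$.

Define vector processes and a norm by

$$m^b_{i,t}=\mathbb E_b[h_{i,t}|\mathcal F_t],\qquad C^b_{i,t}(g)=\mathrm{Cov}_b\big(g(s_i),h_{i,t}\,|\,\mathcal F_t\big),\qquad\|\mathbf x\|_b^2=\mathbb E_b\int_0^{t_R}\|\mathbf x_t\|^2dt .$$

Let $\bar{\mathbf B}^b_t=\mathbf Y_t-\int_0^t\mathbf m^b_u\,du$. By Lemma 1 and conditional independence,

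$$d\,\mathbb E_b[g(s_i)|\mathcal F_t]=C^b_{i,t}(g)\,d\bar B^b_{i,t}. \tag{6}$$

Itô's isometry and Lemma 2 give

$$\mathbb E_b\int_0^{t_R}C^b_{i,t}(g)^2dt=\mathbb E_b\big(\mathbb E_b[g(s_i)|\mathcal F_{t_R}]-\mathbb E_bg(s_i)\big)^2\le2\nu^2\,\mathrm{Lip}(g)^2\,I_{\mathbb P_b}(s_i;\mathbf Y|U).$$

Since the $s_i$ are independent, summing over $i$ yields

$$\|\mathbf C^b(g)\|_b\le\nu^2\,\mathrm{Lip}(g)\sqrt{\lambda_b}. \tag{7}$$

Let $b,c\in[-A,A]$ and $\Delta=c-b$, so that $|\Delta\psi|\le\delta$ on $[-K,K]$. With $D_{i,t}=\mathbb E_b[e^{\Delta\psi(s_i)}|\mathcal F_t]\in[e^{-\delta},e^\delta]$, Bayes' rule gives

$$m_i^c-m_i^b=C_i^b(e^{\Delta\psi})/D_i. \tag{8}$$

Therefore

$$m_i^c-m_i^b-\Delta C_i^b(\psi)=\frac{C_i^b(e^{\Delta\psi}-\Delta\psi)}{D_i}+\Delta\Big(\frac1{D_i}-1\Big)C_i^b(\psi).$$

The function $e^{\Delta\psi}-\Delta\psi$ has Lipschitz constant at most $|\Delta|(e^\delta-1)/\nu^2$. Also $1/D_i\le e^\delta$ and $|1/D_i-1|\le e^\delta-1$. Applying (7) to both terms,

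$$\|\mathbf m^c-\mathbf m^b-\Delta\mathbf C^b(\psi)\|_b\le\eta|\Delta|\sqrt{\lambda_b}. \tag{9}$$

Now set $\mathbf v=(\mathbf m^A-\mathbf m^{-A})/(2A)$. This process is $\mathcal F_t$-adapted and does not depend on $b$. Let $\mathbf r_\pm$ be the residuals inside the norm in (9) for $c=\pm A$, and let $\mathbf e^b=\mathbf m^b-\mathbf m^{-A}-(b+A)\mathbf v$. Direct substitution gives

$$\mathbf v=\mathbf C^b(\psi)+\frac{\mathbf r_+-\mathbf r_-}{2A},\qquad\mathbf e^b=-\frac{(A+b)\mathbf r_++(A-b)\mathbf r_-}{2A}.$$

By (7) and (9),

$$\|\mathbf v\|_b\le(1+\eta)\sqrt{\lambda_b},\qquad\|\mathbf e^b\|_b\le\eta A\sqrt{\lambda_b}. \tag{10}$$

**Step 4: Choosing the stages.** Let $V_t=\int_0^t\|\mathbf v_u\|^2du$ and $\Lambda_b=(1+\eta)^4\lambda_b+\epsilon$. We construct stopping times $0=\tau_0\le\dots\le\tau_n=\tau\le t_R$ and $\mathcal F_{\tau_{k-1}}$-measurable variables $T_k\ge V_{\tau_k}-V_{\tau_{k-1}}$ such that, for $|b|\le A$,

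$$\sum_kT_k\le L,\qquad\mathbb E_b\sum_kT_k\le\Lambda_b,\qquad\mathbb P_b(\tau<t_R)\le\frac{\Lambda_b}L+\kappa\lambda_b . \tag{11}$$

Here $\kappa\to0$ does not depend on $b$, and $n=R$ when $R$ is fixed.

*Growing $R$.* Take $n=\lfloor L/\epsilon\rfloor$ and

$$\tau_k=\inf\{t:V_t\ge k\epsilon\}\wedge t_R,\qquad T_k=\epsilon\,\mathbf 1\{\tau_{k-1}<t_R\}.$$

Then $\sum_kT_k\le\min(L,V_{t_R}+\epsilon)$. Moreover, $\tau<t_R$ implies $V_{t_R}+\epsilon>L$. By (10) and Markov's inequality, (11) holds with $\kappa=0$.

*Fixed $R$.* Put

$$X_{i,r}=\int_{t_{r-1}}^{t_r}v_{i,t}^2\,dt,\qquad X_r=\sum_iX_{i,r},\qquad\bar X_r=\mathbb E_{-A}[X_r|\mathcal F_{t_{r-1}}].$$

Take $b=-A$ and $c=A$ in the definition of $D_i$. By (6) and (8), $dD_i=2AD_iv_i\,d\bar B_i^{-A}$. Since $D_i$ stays in $[e^{-\delta},e^\delta]$,

$$\mathbb E_{-A}\Big[\int_t^{t_R}v_{i,u}^2\,du\,\Big|\,\mathcal F_t\Big]\le\frac{e^{2\delta}}{4A^2}\mathrm{Var}_{-A}(D_{i,t_R}|\mathcal F_t)\le\frac{\eta^2}{16A^2}\triangleq\beta .$$

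Writing $X_{i,r}^2=2\int_{t_{r-1}}^{t_r}v_{i,t}^2\int_t^{t_r}v_{i,u}^2\,du\,dt$, we obtain

$$\mathbb E_{-A}[X_{i,r}^2|\mathcal F_{t_{r-1}}]\le2\beta\,\mathbb E_{-A}[X_{i,r}|\mathcal F_{t_{r-1}}].$$

No feedback arrives during a round. Given $\mathcal F_{t_{r-1}}$, the triples consisting of $s_i$, $\omega_i$ and the increments of $Y_i$ in round $r$ are therefore independent across $i$. The variable $X_{i,r}$ is a function of triple $i$, because $m_i^{\pm A}$ involves only the $i$th likelihood factor. The conditional law of each triple under $\mathbb P_b$ has density in $[(1+\eta)^{-1},1+\eta]$ with respect to its law under $\mathbb P_{-A}$. Consequently,

$$\frac{\bar X_r}{1+\eta}\le\mathbb E_b[X_r|\mathcal F_{t_{r-1}}]\le(1+\eta)\bar X_r,\qquad\mathrm{Var}_b(X_r|\mathcal F_{t_{r-1}})\le2\beta(1+\eta)\bar X_r .$$

Set $\tilde T_r=(1+\eta)\bar X_r+\epsilon/R$. By (10), $\mathbb E_b\sum_r\tilde T_r\le\Lambda_b$. Chebyshev's inequality gives

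$$\sum_r\mathbb P_b(X_r\ge\tilde T_r)\le\kappa\lambda_b,\qquad\kappa\triangleq2\beta(1+\eta)^4R^2/\epsilon^2\to0 .$$

Let $\tau$ be the first time at which one of the following happens:

- A round $r$ begins with $\tilde T_1+\dots+\tilde T_r>L$.
- Within a round $r$, the increment $V_t-V_{t_{r-1}}$ reaches $\tilde T_r$.
- The time $t_R$ is reached.

Put $\tau_r=\tau\wedge t_r$ and $T_r=\tilde T_r\mathbf 1\{\tau>t_{r-1}\}$. Markov's inequality and a union bound give (11).

**Step 5: Comparison with an exactly affine model.** Under $\mathbb P_{-A}$, the process $M_t=\int_0^{t\wedge\tau}\mathbf v^\top d\bar{\mathbf B}^{-A}$ is a continuous martingale with $\langle M\rangle_t=V_{t\wedge\tau}\le L$. Define $\mathbb Q_b$ for all real $b$ as in Lemma 3, with $\mathbb Q=\mathbb P_{-A}$ and $b_0=-A$.

For $|b|\le A$, the density of $\mathbb P_b$ with respect to $\mathbb P_{-A}$ on $\mathcal F_t$ is proportional to $\prod_i\mathbb E_{-A}[e^{(b+A)\psi(s_i)}|\mathcal F_t]$. By (6) and (8), it is the stochastic exponential of $\int(\mathbf m^b-\mathbf m^{-A})^\top d\bar{\mathbf B}^{-A}$. Hence, on $\mathcal F_\tau$,

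$$\ln\frac{d\mathbb P_b}{d\mathbb Q_b}=\int_0^\tau(\mathbf e^b)^\top d\bar{\mathbf B}^b+\frac12\int_0^\tau\|\mathbf e^b\|^2dt .$$

By (10), $\mathrm{KL}(\mathbb P_b\|\mathbb Q_b)\le\eta^2A^2\lambda_b/2$ on $\mathcal F_\tau$. Pinsker's inequality gives

$$\sup_{\mathcal C\in\mathcal F_\tau}|\mathbb P_b(\mathcal C)-\mathbb Q_b(\mathcal C)|\le\tfrac12\eta A\sqrt{\lambda_b}. \tag{12}$$

**Step 6: Conclusion.** Let $\hat a$ be $\hat\theta^J$ clipped to $[-A,A]$ if $\tau=t_R$, and $0$ otherwise. It is $\mathcal F_\tau$-measurable. Its squared error is at most $4A^2$ for $|b|\le A$ and at most $4b^2$ otherwise. Put $u_A=\int_{|b|>A}b^2\,\pi(db)$.

By (5), the integral of the right side of (12) over $[-A,A]$ is at most $\eta A\sqrt{\lambda'}/2\to0$. Also $L\,\pi(|b|>A)\le\ell u_A$. Combining (5), (11) and (12),

$$\int\mathbb E_{\mathbb Q_b}\sum_kT_k\;\pi(db)\le\lambda+\epsilon+\ell u_A+o(1),$$

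$$\int\mathbb E_{\mathbb Q_b}(\hat a-b)^2\,\pi(db)\le\frac N{N-1}\mathcal E_0+\frac{4(\lambda+\epsilon)}\ell+4u_A+o(1).$$

The $o(1)$ terms depend on neither the protocol nor $d$. In both cases of Step 4 we have $W_n\ge W_R$. Lemma 3 therefore gives

$$\liminf\mathcal E_0\ge W_R(\lambda+2\epsilon+\ell u_A)-\frac{4(\lambda+\epsilon)}\ell-4u_A .$$

Let $A\to\infty$, then $\ell\to\infty$, and then $\epsilon\to0$. Continuity of $W_R$ and (2) complete the proof. ∎

## Appendix E: Proof of Theorem 3

For any design, put $\xi=\sum_k\xi_k$ and $S=\sum_kT_k$. The posterior is proportional to $e^{b\xi-b^2S/2}\pi(db)$.

Suppose the prior has a density $p$ with Fisher information $\mathcal I<\infty$. The posterior score at $a$ is $p'(a)/p(a)+\sum_k\sqrt{T_k}Z_k$, whose second moment is $\mathcal I+\mathbb ES$. The Cramér–Rao inequality for the posterior, followed by Jensen's inequality, gives the van Trees bound

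$$\mathbb E(a-\hat a)^2\ge1/(\mathcal I+\mathbb ES). \tag{13}$$

**Part (a).** For a Gaussian prior, one stage with $T_1=\lambda$ attains (13).

Suppose $\pi$ is not Gaussian. Let $\Gamma_t$ be the posterior variance after observing a Brownian motion with drift $a$ until time $t>0$. For $0<s<t$ and any event $\mathcal C$ determined by the observations up to time $s$,

$$\mathbb E[\Gamma_s-\Gamma_t;\mathcal C]=\mathbb E\Big[\int_s^t\Gamma_u^2\,du;\mathcal C\Big]. \tag{14}$$

This is [10, Proposition 3.1] applied to the posterior at time $s$, which has the Gaussian tails required there. Comparison with the unbiased estimator gives $\mathbb E\Gamma_u^4\le105/u^4$. Since $\Gamma$ has continuous paths, $u\mapsto\Gamma_u^2$ is continuous in $L^1$ on $(0,\infty)$.

The variable $\Gamma_t$ equals $\partial_x^2\ln\int e^{bx-b^2t/2}\pi(db)$ evaluated at the observation, which has full support. If $\Gamma_t$ were almost surely constant, this log-Laplace transform would be quadratic and $\pi$ would be Gaussian. So there is a continuity point $c$ of the law of $\Gamma_t$ with $0<\mathbb P(\Gamma_t>c)<1$.

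Take $T_1=t-\epsilon$. If $\Gamma_{t-\epsilon}>c$, take $T_2=\epsilon/\mathbb P(\Gamma_{t-\epsilon}>c)$, and otherwise take $T_2=0$. This design has cost $t$. By (14), its risk is

$$\mathrm{mmse}(t)-\epsilon\big(\mathbb E[\Gamma_t^2\mid\Gamma_t>c]-\mathbb E\Gamma_t^2\big)+o(\epsilon).$$

The expression in parentheses is positive. Hence $W_2(t)<\mathrm{mmse}(t)$ for all $t>0$.

Laws on $[0,\infty)$ with mean at most $\lambda$ form a weakly compact set, and $\mathrm{mmse}$ is bounded and continuous. Thus $W_1(\lambda)=\mathbb E\,\mathrm{mmse}(T)$ for some $T\geq0$ with $\mathbb ET\le\lambda$. Since $W_1(\lambda)<\sigma_\pi^2$, we have $\mathbb P(T>0)>0$. By convexity and monotonicity,

$$W_2(\lambda)\le\mathbb EW_2(T)<\mathbb E\,\mathrm{mmse}(T)=W_1(\lambda).$$

**Part (b).** A design of cost at most $\lambda$ under $\pi$ has cost at most $\lambda/\rho$ under $\pi_1$. If it has one stage, that cost is at most $\lambda$. Applying (13) to $\pi_1$,

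$$W_\infty(\lambda)\ge\frac\rho{\mathcal I+\lambda/\rho},\qquad W_1(\lambda)\ge\frac\rho{\mathcal I+\lambda}.$$

For the upper bounds, fix $C>0$ and let $\tilde a=a+Z_1/\sqrt{T_1}$. Flag the outcome if $\tilde a$ is farther than $C/\sqrt{T_1}$ from every atom of $\pi_0$. The probability of a flag is at most $q=\rho+2\bar\Phi(C)$.

Without a flag, output the nearest atom. The variable $T_1(a-\hat a)^2\mathbf 1\{\text{no flag}\}$ is at most $(C+|Z_1|)^2$. For fixed $(a,Z_1)$ it vanishes for all large $T_1$. By dominated convergence, unflagged outcomes contribute $o(1/T_1)$ to the risk.

For one stage, take $T_1=\lambda$ and output $\tilde a$ after a flag. Then

$$\lambda\,\mathrm{mmse}(\lambda)\le\rho+\mathbb E[Z_1^2;|Z_1|>C]+o(1).$$

For two stages, take $T_1=\epsilon\lambda$. After a flag, take $T_2=(1-\epsilon)\lambda/q$ and output $\xi_2/T_2$. The cost is at most $\lambda$, and

$$\lambda W_2(\lambda)\le q^2/(1-\epsilon)+o(1).$$

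Let $C\to\infty$ and $\epsilon\to0$.

**Part (c).** The posterior mean is $X=\tanh\xi$, and its risk is $1-\mathbb EX^2$. Since $a^2=1$,

$$\lambda\ge\mathbb ES=\mathbb E[a\xi]=\mathbb E[X\operatorname{artanh}X]=\mathbb E\sum_{k\ge1}\frac{X^{2k}}{2k-1}.$$

The series is convex and increasing in $X^2$. Jensen's inequality gives $\mathbb EX^2\le\tanh^2y$, so the risk is at least $1/\cosh^2y$. Wald's rule, which stops the Brownian observation on reaching $\pm y$, has mean duration $y\tanh y$ and attains this risk.

At a fixed precision $t$, we have $\mathbb E(1-X^2)\ge\mathbb E(1-|X|)=2\bar\Phi(\sqrt t)$. This function is convex and decreasing in $t$, so it also bounds $W_1$ from below. Finally, the sign estimator has risk $4\bar\Phi(\sqrt t)$. ∎
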